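# A corrected local linear estimator with the minimax rate for stochastic differential equations driven by α-stable Lévy motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic differential equation driven by a possibly skewed α-stable Lévy motion, $1<\alpha<2$, is observed $n$ times with step $\Delta\to0$. Its drift is twice differentiable and its scale function is unknown and Lipschitz. We construct a corrected local linear estimator of the drift which is asymptotically normal and has error of order
$$\max\Big\{(n\Delta^{2-2/\alpha})^{-2/5},\ (n\Delta^{-2/\alpha})^{-2/(2\alpha+5)}\Big\}.$$
For bounded recurrent drifts and two-sided jumps, this is the exact minimax rate for every scheme with $n\Delta/\log n\to\infty$, however slowly $\Delta$ decreases. For drifts of linear growth and arbitrary skewness, the limit theorem holds in a range that includes $n\Delta^5=O(1)$. The rate changes form at $n\Delta^{2+3/\alpha}=1$.

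**Keywords:** local linear estimator; stable Lévy motion; discretization bias; central limit theorem; minimax rate.

**Mathematics Subject Classification:** 60G52; 62G20; 62M05; 62C20.

## 1 Introduction

Interest rates and asset prices are usually modelled in continuous time but recorded at discrete dates. For Brownian diffusions, the effect of sampling on nonparametric inference is well understood. Bandi and Phillips [1] and Fan and Zhang [4] studied kernel and local polynomial estimators at high frequency. Gobet, Hoffmann and Reiß [6] showed that a fixed time step makes the problem ill-posed. Chorowski [3] gave a volatility estimator that is optimal in both situations.

To allow for jumps and heavy tails, consider
$$dX_t=\mu(X_{t-})\,dt+\sigma(X_{t-})\,dZ_t, \tag{1.1}$$
where $X_0$ is independent of the stable Lévy motion $Z$, and
$$Ee^{i\xi Z_t}=e^{-t\psi(\xi)},\qquad \psi(\xi)=|\xi|^\alpha(1-i\tau\operatorname{sgn}\xi),\qquad \tau=\beta\tan\frac{\pi\alpha}2 .$$
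Here $1<\alpha<2$ and $|\beta|\le1$. The data are $X_{i\Delta}$, $0\le i\le n$, and $T=n\Delta$.

Long and Qian [12] obtained a stable limit for the Nadaraya–Watson estimator of $\mu(x)$, at rate $(Th)^{1-1/\alpha}$ for bandwidth $h$. Song and Lin [17, Theorem 3.2] obtained the same rate, with a reduced bias, for the local linear estimator; see also [11, 19]. Their theorem requires $(Th)^{1-1/\alpha}\Delta^{1/\kappa}=O(1)$ for some $\kappa>\alpha$. For symmetric jumps, Mies and Steland [15] and Mies [14] recovered a normal limit at rate $\sqrt{Th}$ by using bounded transforms of the increments. Noguchi and Ogihara [16] recently obtained nearly minimax bounds for Lévy-driven equations, under an exponential tail condition that excludes (1.1).

For parametric drifts, Masuda [13] and Kulyk and Masuda [10] reach the faster rate $\sqrt n\,\Delta^{1-1/\alpha}$. They assume that the stable part is symmetric and that $\Delta$ decreases quickly enough.

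We prove a normal limit at rate
$$\sqrt{nh}\,\Delta^{1-1/\alpha}\,(1+\Delta^{1/\alpha}/h)^{-\alpha},$$
with the same bias as in [17], and we show that the resulting error is optimal. The last factor has a simple origin. In one step the process travels a distance of order $\Delta^{1/\alpha}$, so finer details of the drift must be recovered by a deconvolution of order $\alpha$.

Several tools are borrowed: conditional characteristic functions (see [2]), Le Cam's one-step correction, sequential sampling in the spirit of [5], and the freezing of coefficients from the parametrix method (see [9]). The lower bound adapts the idea in [6] of perturbing both coefficients so as to preserve the invariant measure.

Section 2 gives the estimator and the assumptions. Section 3 states the lemmas and the asymptotic results, and Section 4 proves them.

## 2 Corrected Local Linear Estimator and Assumptions

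By translation we take $x=0$. We write $\langle v\rangle=1+|v|$ and, for a kernel $K$, $K_s=s^{-1}K(\cdot/s)$. Convergence in distribution is denoted by $\Rightarrow$. The generator of $Z$ is
$$Af(y)=\int\{f(y+v)-f(y)-vf'(y)\}\,\nu(dv),$$
where $\nu$ is its Lévy measure.

Put $\delta=\Delta^{1/\alpha}$. The process $Y_t=X_{t\Delta}/\delta$ is observed at integer times and has generator
$$\mathcal L_\theta=b\,\partial+aA,\qquad \theta=(b,a),\quad b(y)=\delta^{\alpha-1}\mu(\delta y),\quad a(y)=\sigma^\alpha(\delta y). \tag{2.1}$$

Let $L,\sigma_0,\sigma_1$ be the constants in (A.1) and (A.2) below. Let $\mathcal C(\varepsilon)$ be the set of pairs of $\varepsilon$-Lipschitz functions with $|b|\le\varepsilon$ and $\sigma_0^\alpha\le a\le\sigma_1^\alpha$. Let $\mathcal C_n$ consist of those pairs in $\mathcal C(\varepsilon)$ whose Lipschitz constants are at most $\delta L\max(1,\alpha\sigma_1^{\alpha-1})$.

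Let $P^\theta_t$ be the semigroup of $\mathcal L_\theta$. Fix $\omega>0$, put $\phi(y)=e^{i\omega y}$, and define, for bounded $\chi$,
$$G_\theta^\chi=\phi^{-1}P_1^\theta(\phi\chi),\qquad \Lambda f=\phi^{-1}(1-A)(\phi f),\qquad F^\chi_\theta=\Lambda G_\theta^\chi .$$
We omit $\chi$ when $\chi\equiv1$. Thus $G_\theta$ is the exact conditional characteristic function of one increment at frequency $\omega$. The derivative of $\theta\mapsto F_\theta$ is denoted by $\dot F_\theta$. It is given by (4.5) and is invertible by Lemma 3.3.

**Tuning sequences.** Set
$$h_*=\max\{(n\delta^{2\alpha-2})^{-1/5},\ (\delta^2/n)^{1/(2\alpha+5)}\},\qquad \eta=\delta^{\alpha-1}h_*^2,\qquad g=\frac{\sqrt\eta}{\log n}.$$
The rate in the abstract is $h_*^2$. For a bandwidth $h$, put $H=h/\delta$, $H_*=h_*/\delta$, $\underline H=\min(1,H_*)$ and $\ell=g/\delta$.

Let $\gamma_0=(1+\alpha)/2$ and fix $\gamma\in(\gamma_0,\alpha)$ and $r\in(0,1/16)$. In case (I) of (A.5) below, take $r_n=r$ and require
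$$2\gamma>\alpha+1+\frac{2(\alpha p-2\alpha-3)}{2\alpha+5}. \tag{2.2}$$
The restriction on $p$ in (I) says exactly that the right side is less than $2\alpha$. In case (II), take $r_n=r\underline H^{-1/\gamma}$.

Put $D=r_n/\delta$ and $I_j=[-jD,jD]$. Let $\chi_1=1_{I_8}$, $\chi_2=1_{I_4}$ and $\zeta(y)=\min\{1,(2-|y|/D)_+\}$. Let $\kappa$ be a smooth even probability density supported in $[-1,1]$, and put $\lambda=\Lambda\kappa_\ell$.

Divide $I_7$ into cells $J$ of length $d/\delta$, where $d\sim n^{-1/2}$ and $r_n/d$ is an integer. The cell with centre $y_J$ receives the quota
$$N_J=\big\lceil c_0\,nd\,\langle\delta y_J\rangle^{-1-\alpha}\big\rceil .$$

**Step 1.** For each cell $J$, select the first $N_J$ indices $i<n$ with $Y_i\in J$. Let $\hat G_1$ equal, on $J$, the average of $e^{i\omega(Y_{i+1}-Y_i)}\chi_1(Y_{i+1})$ over these indices, and let it vanish outside $I_7$. Choose $\tilde\theta\in\mathcal C_n$ to minimize
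$$\sup_{I_6}|\lambda*\hat G_1-F_{\tilde\theta}|$$
to within $1/n$. A measurable choice exists because $C(I_6)$ is separable.

**Step 2.** Starting after the last index selected in Step 1, repeat the selection for the cells of $I_3$. Form $\hat G_2$ in the same way, with $\chi_2$ in place of $\chi_1$, and set
$$\check\theta=(\check b,\check a)=\kappa_\ell*\tilde\theta+\dot F_{\tilde\theta}^{-1}\Big[\zeta\cdot\lambda*\big(\hat G_2-1_{I_3}G^{\chi_2}_{\tilde\theta}\big)\Big]. \tag{2.3}$$

**Step 3.** The estimator is the intercept in the local linear fit
$$\min_{\beta_0,\beta_1}\int\{\delta^{1-\alpha}\check b(y/\delta)-\beta_0-\beta_1y\}^2K_h(y)\,dy .$$
With $m_j=\int u^jK(u)\,du$, it equals
$$\hat\mu(0)=\delta^{1-\alpha}\int K_H^*\,\check b,\qquad K^*(u)=\frac{m_2-m_1u}{m_2-m_1^2}\,K(u). \tag{2.4}$$
If some quota is not filled, put $\hat\mu(0)=0$.

The assumptions are as follows.

**(A.1)** $\mu\in C^2$, and $|\mu(0)|$, $\|\mu'\|_\infty$, $\|\mu''\|_\infty$ and the Lipschitz constant of $\sigma$ are at most $L$.

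**(A.2)** $0<\sigma_0\le\sigma\le\sigma_1$.

**(A.3)** For each $r>0$ there is $\pi_r>0$ such that $P\big(\int_0^T1_{\{|X_t|\le r\}}dt\ge\pi_rT\big)\to1$ as $T\to\infty$.

**(A.4)** $K$ is a compactly supported $C^2$ probability density. Moreover $\Delta\to0$, $T/\log n\to\infty$, $g=o(h)$ and $h=O(h_*)$.

**(A.5)** One of the following holds.

- (I) $n\Delta^p=O(1)$ for some $p<\alpha+\frac72+\frac1{2\alpha}$.
- (II) $\|\mu\|_\infty\le L$ and $|\beta|<1$.

The constants $\omega,\varepsilon,r$ and $c_0/\pi_r$ are fixed, in this order, sufficiently small in terms of $\alpha,\beta,\gamma,L,\sigma_0,\sigma_1$. The letters $c,C$ denote positive constants that depend only on the fixed quantities above.

**Remark 2.1.** By the ergodic theorem, (A.3) follows from the stationarity, mixing and positive density assumed in [17]. The value $p=5$ is allowed in (I) for every $\alpha$. Since $5>2+3/\alpha$, both forms of the rate occur under (I). Case (II) puts no upper bound on $n$ in terms of $\Delta$.

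## 3 Technical Lemmas and Asymptotic Results

Identify $\mathbb C$ with $\mathbb R^2$. Let $\mathcal A$ be the set of real-linear operators
$$Uf(y)=u_0(y)f(y)+\int u(y,v)f(y+v)\,dv$$
with $2\times2$ matrix coefficients satisfying $|u_0|\le\varpi_0$ and $|u(y,v)|\le\varpi(v)$. The norm $\|U\|$ is the infimum of $\varpi_0+\int\varpi(v)\langle v\rangle^\gamma dv$, and is required to be finite.

This is a Banach algebra, closed under transposition. If a weight satisfies $W(y+v)\le W(y)\langle v\rangle^\gamma$, then $\|WUf\|_q\le\|U\|\|Wf\|_q$ for $1\le q\le\infty$. Also,
$$|Uf(y)|\le\|U\|\,\|f\|_\infty\,s^{-\gamma}\quad\text{if $f$ vanishes on }(y-s,y+s). \tag{3.1}$$
Write $f^v=f(\cdot+v)$, and define $U^v$ by $U^vf^v=(Uf)^v$.

Fix $\vartheta\in(\pi/2,\pi-\arctan|\tau|)$. Let $\Sigma=\{|z|\ge\frac12,\ |\arg z|\le\vartheta\}$. The symbol $\oint$ stands for $(2\pi i)^{-1}\int_{\partial\Sigma}$, oriented upwards.

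**Lemma 3.1.** *For small $\varepsilon$, all $\theta\in\mathcal C(\varepsilon)$ and all $z\in\Sigma$, the resolvent $R_\theta=R_\theta(z)=(z-\mathcal L_\theta)^{-1}$ exists on $C_0(\mathbb R)$, and*
$$|z|\|R_\theta\|+\|\partial R_\theta\|+\|AR_\theta\|\le C,\qquad P_t^\theta=\oint e^{tz}R_\theta\,dz .$$

**Lemma 3.2.** *For small $\varepsilon$ and $\theta\in\mathcal C(\varepsilon)$, the transition densities satisfy:*

*(i) $p_1(y,y')\le C\langle y'-y\rangle^{-\gamma}$;*

*(ii) given $C_0$, if $\varepsilon$ is small enough, then $p_t(y,y')\ge c$ for $|y'-y|\le C_0$ and $\frac12\le t\le1$;*

*(iii) if $|\beta|<1$, then $p_1(y,y')\ge c\langle y'-y\rangle^{-1-\alpha}$.*

**Lemma 3.3.** *Let $\omega$, and then $\varepsilon$, be small. For $\theta,\theta'\in\mathcal C(\varepsilon)$ there is an operator $\dot F_{\theta',\theta}\in\mathcal A$, with $\dot F_{\theta,\theta}=\dot F_\theta$, such that*
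$$F_{\theta'}-F_\theta=\dot F_{\theta',\theta}(\theta'-\theta),\qquad \|\dot F_{\theta',\theta}\|+\|\dot F_{\theta',\theta}^{-1}\|\le C .$$
*Moreover $\|\dot F_{\theta'}^{-1}-\dot F_\theta^{-1}\|\le C\|\theta'-\theta\|_\infty$. If $\theta\in\mathcal C_n$, then $G_\theta$ and $F_\theta$ are $C\delta$-Lipschitz, and $\|(\dot F_\theta^{-1})^v-\dot F_\theta^{-1}\|\le C\delta|v|$.*

**Remark 3.1.** Lemma 3.3 concerns the exact transition law. No Euler approximation is made, which is why $\Delta$ may decrease slowly.

**Lemma 3.4.** *Under (A.1)–(A.5), all quotas of both steps are filled with probability tending to one.*

In the statistical statements, $\theta$ denotes the true pair (2.1) with $b$ clipped at $\pm\varepsilon$. For large $n$ it belongs to $\mathcal C_n$. The clipping has no effect on $I_8$, and in case (II) it has no effect anywhere. Put $S=\dot F_{\tilde\theta}^{-1}$.

**Lemma 3.5.** *Under (A.1)–(A.5) there is a deterministic sequence $\rho=o(\sqrt\eta)$ such that, with probability tending to one, $|\tilde\theta-\theta|\le C\rho$ on $I_5$ and*
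$$\check\theta=\kappa_\ell*\theta+S\big[\zeta\cdot\lambda*(\hat G_2-1_{I_3}G_\theta^{\chi_2})\big]+O(\rho^2)\quad\text{uniformly on }I_{1/2}. \tag{3.2}$$

**Theorem 3.1.** *Assume (A.1)–(A.5) and take $h=h_*$. Then*
$$\hat\mu(0)-\mu(0)=O_P(h_*^2).$$
*This holds uniformly over any family of models that satisfies the assumptions with common constants and with uniform convergence in (A.3).*

To state the limit law, put $a_0=\sigma^\alpha(0)$ and
$$M(\xi)=\int_0^1\exp\{-a_0[s\psi(\omega+\xi)+(1-s)\psi(\omega)]\}\,ds .$$
Define $w_H\in L^2$ and $V(H)$ by
$$\int w_H(y)e^{i\xi y}dy=\frac{1+i\tau}{\omega M(\xi)}\int K_H^*(y)e^{i\xi y}dy,\qquad V(H)=H\int\operatorname{Var}\Big(\operatorname{Im}\big[w_H(y)e^{i\omega\sigma(0)Z_1}\big]\Big)dy .$$

**Theorem 3.2.** *Under (A.1)–(A.5), $V(H)\asymp(1+1/H)^{2\alpha}$ uniformly in $H>0$, and*
$$\sqrt{\frac{c_0\,nh}{V(h/\delta)}}\ \Delta^{1-1/\alpha}\big(\hat\mu(0)-\mu(0)-h^2\Gamma_\mu\big)\Rightarrow N(0,1),\qquad \Gamma_\mu=\frac{\mu''(0)(m_2^2-m_1m_3)}{2(m_2-m_1^2)} .$$

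Now let $L\ge2$ and $\sigma_0<\sigma_1$. Let $\Theta$ be the class of pairs $(\mu,\sigma)$ that satisfy (A.1), (A.2) and $\mu(y)\operatorname{sgn}y\le-1/L$ for $|y|\ge L$. Let $\Theta_b$ be its subclass with $\|\mu\|_\infty\le L$.

**Theorem 3.3.** *Let $|\beta|<1$, $\Delta\to0$ and $T/\log n\to\infty$, and let $X_0$ have a fixed bounded density.*

*(i) The bound of Theorem 3.1 holds uniformly over $\Theta_b$. Under (I) it holds uniformly over $\Theta$.*

*(ii) There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\mu_n^\circ}\ \sup_{(\mu,\sigma)\in\Theta_b}P_{\mu,\sigma}\big(|\mu_n^\circ-\mu(0)|\ge ch_*^2\big)\ge\frac14 ,$$
*where the infimum is over all estimators.*

*Hence $h_*^2$ is the minimax rate over $\Theta_b$ for all such sampling schemes, and over $\Theta$ under (I).*

**Remark 3.2.** The bandwidth conditions in [17, Theorem 3.2] force an error of order at least $T^{-2(\alpha-1)/(3\alpha-1)}+\Delta^{1/\alpha}$. The first exponent is less than $2/5$ and vanishes as $\alpha\downarrow1$. A rate $\sqrt{Th}$, combined with a bias of order $h^2$, gives at best $T^{-2/5}$. In comparison,
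$$h_*^2=T^{-2/5}\Delta^{\frac{2(2-\alpha)}{5\alpha}}\ \text{ if }n\Delta^{2+3/\alpha}\le1,\qquad h_*^2\le\Delta^{2/\alpha}\ \text{ otherwise}.$$
If (A.5) fails, one can keep only the first $\min(n,\lfloor\Delta^{-5}\rfloor)$ observations. Thus the error is $o_P(T^{-2/5}+\Delta)$ for every model of [17] with $\alpha>1$, whenever $T/\log n\to\infty$. Formally setting $\alpha=2$ in the exponent $2/(2\alpha+5)$ gives $2/9$, the low-frequency exponent of [6].

**Remark 3.3.** By Lemmas 3.3 and 3.5, $a_0$ may be replaced by $\tilde a(0)$ in $V$. With $h=h_*/\log n$, Theorem 3.2 then gives confidence intervals. The improvement has a cost: unlike the estimator of [17], ours uses $\alpha$, $\beta$ and the constants in (A.1)–(A.3), and it is harder to compute. We claim optimality of the rate only, not of the variance.

## 4 Proofs

**Proof of Lemma 3.1.** We have $(z-A)^{-1}f(y)=\int k_z(v)f(y+v)\,dv$, where
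$$k_z(v)=\frac1{2\pi}\int\frac{e^{-i\xi v}}{z+\psi(\xi)}\,d\xi=|z|^{1/\alpha-1}k_{z/|z|}(|z|^{1/\alpha}v).$$
Let $|z|=1$ and $|\arg z|\le\vartheta$. Rotate both half-lines of integration through a small fixed angle into the half-plane where $e^{-i\xi v}$ decays. On the new contour,
$$|z+\psi|\ge c\langle\xi\rangle^\alpha,\qquad |(z+\psi)^{-1}-z^{-1}|\le C|\xi|^\alpha,\qquad |e^{-i\xi v}|\le e^{-c|\xi v|},$$
and both $e^{-i\xi v}$ and $\xi e^{-i\xi v}$ integrate to zero. Hence
$$|k_z(v)|\le C\langle v\rangle^{-1-\alpha},\qquad |k_z'(v)|\le C\min(|v|^{\alpha-2},|v|^{-2-\alpha}). \tag{4.1}$$

For $z\in\Sigma$ define
$$\Pi f(y)=\int k_{z/a(y')}(y'-y)\,\frac{f(y')}{a(y')}\,dy' .$$
In the sense of distributions, $(z/a(y')-A_y)k_{z/a(y')}(y'-y)$ is the unit mass at $y'$. Together with (4.1) and scaling, this gives $|z|\|\Pi\|+\|\partial\Pi\|+\|A\Pi\|\le C$. It also gives $(z-\mathcal L_\theta)\Pi=1+U$, where
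$$Uf(y)=\int z\Big(1-\frac{a(y)}{a(y')}\Big)k_{z/a(y')}(y'-y)\frac{f(y')}{a(y')}\,dy'-b(y)\,\partial\Pi f(y).$$
Uniformly in $z$,
$$\|U\|\le C\int\min(1,\varepsilon|v|)\langle v\rangle^{\gamma-1-\alpha}dv+C\varepsilon\le\tfrac12$$
for small $\varepsilon$. Thus $\Pi(1+U)^{-1}$ is a right inverse of $z-\mathcal L_\theta$. It satisfies the stated bounds and maps $C_0$ into the domain $\mathcal D(A)\subset C_0^1$.

The stochastic equation has bounded Lipschitz coefficients, so its solution is Feller. By Itô's formula its generator agrees with $\mathcal L_\theta$ on $C_c^\infty$. This space is a core for $A$, so they agree on $\mathcal D(A)$. Since $1-\mathcal L_\theta$ maps $\mathcal D(A)$ onto $C_0$, the domain of the generator is exactly $\mathcal D(A)$.

The resolvent equals the bounded right inverse wherever it exists in $\Sigma$. A resolvent blows up at the boundary of the resolvent set, and $\Sigma$ is connected, so it exists throughout $\Sigma$. The integral for $P_t^\theta$ is the usual formula for a sectorial generator. ∎

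We record three consequences. Identities between elements of $\mathcal A$ extend from $C_0$ to bounded Borel functions. With $B_u=u_1\partial+u_2A$ for $u=(u_1,u_2)$,
$$R_{\theta'}-R_\theta=R_{\theta'}B_{\theta'-\theta}R_\theta=R_\theta B_{\theta'-\theta}R_{\theta'} . \tag{4.2}$$
Finally, put $R_A=(1-A)^{-1}$. By (4.1), for $U\in\mathcal A$ the operator $R_AU$ has a kernel with a majorant $\varpi$ satisfying
$$\|\langle\cdot\rangle^\gamma\varpi\|_q\le C\|U\|,\qquad 1\le q\le\infty. \tag{4.3}$$

**Proof of Lemma 3.2.** Part (i) is (4.3) with $U=(1-A)P_1^\theta$.

For (ii), fix $y$ and put $\theta'=(0,a(y))$. The kernel of $R_{\theta'}$ at $(y,y')$ is $O(\langle y'-y\rangle^{-1-\alpha})$, and $|\theta(y')-\theta'|\le C\varepsilon\langle y'-y\rangle$. Their product is $O(\varepsilon)$. The transposes of $\partial R_\theta$ and $AR_\theta$ are bounded on $L^\infty$. By (4.2), $p_t(y,\cdot)$ therefore differs by $O(\varepsilon)$ from the density of $y+a(y)^{1/\alpha}Z_t$. That density is continuous and everywhere positive, because $\alpha>1$.

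For (iii), note first that Gronwall's inequality gives, for the process started at $y$,
$$\sup_{t\le1}|Y_t-y|\le C(|b(y)|+Z^*),\qquad P(Z^*>s)\le Cs^{-\alpha}. \tag{4.4}$$
Here $Z^*$ is the supremum on $[0,1]$ of the modulus of the stochastic integral. Its tail bound follows by splitting the jumps at size $s$ and applying Doob's inequality. Inequality (4.4) also holds for unbounded 1-Lipschitz $b$.

Let $\varsigma$ be the time of the first jump of the driving motion with modulus greater than 1. By (4.4), $P(\varsigma\le\frac12,\ |Y_{\varsigma-}-y|\le C_1)\ge c$ for some $C_1$. The size of this jump is independent of the past and has density at least $c|v|^{-1-\alpha}$ on $|v|>1$. So, if $|y'-y|\ge C_1+1+\sigma_1$,
$$P(\varsigma\le\tfrac12,\ |Y_\varsigma-y'|\le1)\ge c\langle y'-y\rangle^{-1-\alpha}.$$
Now apply the strong Markov property and (ii). For the remaining $y'$, use (ii) directly. ∎

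**Proof of Lemma 3.3.** By (4.2), the stated identity holds with
$$\dot F_{\theta',\theta}\,u=\phi^{-1}\oint e^z(1-A)R_{\theta'}\big[u_1\,\partial R_\theta\phi+u_2\,AR_\theta\phi\big]\,dz . \tag{4.5}$$
By Lemma 3.1 and (4.2), this operator is bounded in $\mathcal A$ and Lipschitz in $(\theta',\theta)$ for the supremum norm.

Let $Qu=i\omega u_1-\psi(\omega)u_2$. This is a real-linear bijection from $\mathbb R^2$ to $\mathbb C$, and
$$u_1=\omega^{-1}\operatorname{Im}[(1+i\tau)Qu]. \tag{4.6}$$
Put $q=Q\theta$, so that $\mathcal L_\theta\phi=q\phi$ and $|q|\le C\omega\le\frac14$. Approximating $\phi$ by smooth cutoffs gives $R_\theta[(z-q)\phi]=\phi$. Thus, for each fixed $y$,
$$(z-q(y))R_\theta\phi=\phi+R_\theta[(q-q(y))\phi].$$
Apply $\partial$ and $A$ and evaluate at $y$. Since $|q(y+v)-q(y)|\le C\varepsilon|v|$ and $\gamma>1$, the bracket in (4.5) equals $\phi\,Qu/(z-q)+O(\varepsilon|u|)$. Consequently
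$$\dot F_{\theta',\theta}=\phi^{-1}\big[(1-A)\Phi+U\big]\phi\,Q,\qquad \Phi=\oint\frac{e^z}{z}R_{\theta'}\,dz,\qquad \|U\|\le C(\omega+\varepsilon|Q^{-1}|),$$
with $C$ independent of $\omega$ and $\varepsilon$. By a Neumann series, it suffices to bound the inverse of
$$(1-A)\Phi=\big[(1-A)R_{\theta'}(1)\big]\,\big[(1-\mathcal L_{\theta'})\Phi\big].$$

The first factor has the bounded inverse $(1-\mathcal L_{\theta'})R_A$. The second is $f(\mathcal L_{\theta'})$, where $f(z)=(1-z)(e^z-1)/z$. The zeros of $f$ are $1$ and $2\pi ik$, $k\ne0$, and all lie in the interior of $\Sigma$. On a slight enlargement of $\mathbb C\setminus\Sigma$, both $f$ and $1/f$ are holomorphic and equal $1+O(1/|z|)$ at infinity. The contour integral calculus of a sectorial operator is multiplicative on such functions [7, Chapter 2]. So the inverse of the second factor is
$$1+\oint\big(1/f(z)-1\big)R_{\theta'}\,dz,$$
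which is bounded in $\mathcal A$ because $\|R_{\theta'}\|\le C/|z|$.

The Lipschitz bound for the inverses follows from that for (4.5). Finally, $G_{\theta^v}=(G_\theta)^v$, $F_{\theta^v}=(F_\theta)^v$ and $\dot F_{\theta^v}=(\dot F_\theta)^v$. Since $\|\theta^v-\theta\|_\infty\le C\delta|v|$ on $\mathcal C_n$, the last assertions follow. ∎

**Sizes of the tuning sequences.** Put $e(s)=(ns)^{-1/2}\max(1,\delta/s)^\alpha$. The definition of $h_*$ gives $h_*\to0$ and
$$e(h_*)=\eta=\delta^{\alpha+1}H_*^2,\qquad n\le\delta^{-2\alpha-3}\underline H^{-2\alpha-5},$$
with equality in the last relation when $H_*\le1$. In particular, any product of positive powers of $\delta$ and $\underline H$ is $O(n^{-c})$. Define
$$\rho=g+D^{-\gamma}+\langle r_n\rangle^{\gamma_0}e(g)\log n .$$
We claim that
$$\rho^2=o(\eta),\qquad g(1+\ell^{-\alpha})=o(1+H^{-\alpha}),\qquad \frac{\min(T,\sqrt n)}{\langle r_n\rangle^{1+\alpha}\log n}\to\infty . \tag{4.7}$$

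Clearly $g^2=o(\eta)$. In case (II), $D^{-2\gamma}=C\delta^{2\gamma}\underline H^2=o(\eta)$. In case (I), $\underline H^{2\alpha+5}\ge c\min(1,\delta^{\alpha p-2\alpha-3})$, so (2.2) gives
$$\delta^{2\gamma}=o(\delta^{\alpha+1}\underline H^2), \tag{4.8}$$
and again $D^{-2\gamma}=o(\eta)$. Since $h_*/g=\delta^{-(\alpha-1)/2}\log n$,
$$\frac{e(g)}{\sqrt\eta}\le\sqrt\eta\,\underline H^\alpha\Big\{\Big(\frac{h_*}g\Big)^{1/2}+\Big(\frac{h_*}g\Big)^{\alpha+1/2}H_*^{-\alpha}\Big\}\le\underline H\big\{\delta^{(\alpha-1)/4}+\delta^{(3+3\alpha-2\alpha^2)/4}\big\}\log^3n .$$
Both exponents of $\delta$ are positive. Also $\langle r_n\rangle^{\gamma_0}\le C\underline H^{-\gamma_0/\gamma}$ with $\gamma_0<\gamma$. This proves the first claim.

The second follows from $g\ell^{-\alpha}\le\underline H^{-\alpha}\cdot\delta^{1/2}\underline H\log n$. The third follows from (A.4) when $r_n=r$. Otherwise $H_*<1$, so $r_n^{1+\alpha}\le H_*^{-2}\le n^{2/7}$ and $T\ge\sqrt n$.

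We also have $d=o(h)$, because $g\ge n^{-1/4}/\log n$.

**Proof of Lemma 3.4.** We work in the original units, in which cells have length $d$. Put $t_0=r^\alpha$. If the drift is bounded, rescaling by $t^{1/\alpha}$ puts the coefficients in $\mathcal C(\varepsilon)$ for all $t\le t_0$, once $r$ is small. Lemma 3.2 then shows that the transition density of $X$ satisfies
$$p^X_t(y,y')\le C\min(t^{-1/\alpha},|y-y'|^{-1}),\qquad t\le t_0. \tag{4.9}$$
It also gives $p_t^X(y,y')\ge c/r$ for $|y-y'|\le8r$ and $t_0/2\le t\le t_0$. These two constants do not depend on $r$. In case (II), Lemma 3.2(iii) yields
$$p_t^X(y,y')\ge c\langle y'\rangle^{-1-\alpha}\qquad(|y|\le r,\ |y'|\le7r_n,\ t_0/2\le t\le t_0). \tag{4.10}$$

In case (I), extend the drift as a constant on each side of $[-1,1]$, and kill the process when it leaves this interval. By the strong Markov property and (4.9), killing reduces the density at $|y'|\le7r$ by at most $C$. For small $r$, the killed density therefore satisfies (4.9) and (4.10). It coincides with the killed density of the original process.

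Let $s_1$ be the first entrance time of $[-r,r]$, and let $s_{j+1}$ be the first time $t\ge s_j+t_0$ with $|X_t|\le r$. The blocks $[s_j,s_j+t_0)$ cover all the time spent in $[-r,r]$. By (A.3), with probability tending to one at least $2k$ blocks end before $T$, where $k=\lfloor\pi_rT/(3t_0)\rfloor$.

Fix a cell. Let $N$ count the observation times in the second half of a block at which $X$ lies in that cell. In case (I), count only times before the exit from $[-1,1]$. Conditionally on the past at the start of the block, (4.9) and (4.10) give
$$EN\ge\bar N:=c\langle\delta y_J\rangle^{-1-\alpha}\frac d\Delta,\qquad EN^2\le EN\Big(1+Cd\sum_{1\le i\le t_0/\Delta}(i\Delta)^{-1/\alpha}\Big)\le C\Big(1+\frac d\Delta\Big)EN .$$
Use $e^{-t}\le1-t+t^2/2$ for $t\ge0$. For $s=c/(1+d/\Delta)$ this gives $Ee^{-sN}\le e^{-s\bar N/2}$.

By successive conditioning, the probability that $k$ given consecutive blocks occur and yield fewer than $k\bar N/4$ visits is at most
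$$e^{-sk\bar N/4}\le\exp\{-c\langle r_n\rangle^{-1-\alpha}\min(T,nd)\}.$$
For small $c_0/\pi_r$ we have $N_J\le k\bar N/4$. There are $O(n)$ cells, so (4.7) allows a union bound. The first $k$ blocks complete Step 1, and the next $k$ complete Step 2. ∎

**Proof of Lemma 3.5.** *(a) Decomposition of $\hat G_j$.* In case (I), the true and the clipped processes coincide until they leave $[-c\delta^{-\alpha},c\delta^{-\alpha}]$. Apply (4.4) at time 0 and at the exit time. For either process started in $I_7$, the probability of leaving this interval and being in $I_8$ at time 1 is $O(\delta^{2\alpha^2})$. By (4.8), $\underline H^2\ge\delta^{\alpha-1}$ for large $n$, so
$$(nh_*)^{-1/2}=\eta\underline H^\alpha\ge\delta^{2\alpha+\alpha(\alpha-1)/2}\gg\delta^{2\alpha^2}.$$
Thus clipping changes the conditional mean of each response by $o((nh_*)^{-1/2})$. In case (II) it changes nothing.

Apply (3.1) to $P_1^\theta$ and $\partial P_1^\theta$. On the cells of Step $j$, the function $G_\theta^{\chi_j}-G_\theta$ and its derivative are $O(D^{-\gamma})=O(\delta)$. So $G_\theta^{\chi_j}$ oscillates by $O(d)=o((nh_*)^{-1/2})$ on each cell. When the quotas are filled, we obtain on these cells
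$$\hat G_j=G_\theta^{\chi_j}+\mathcal E_j+o((nh_*)^{-1/2}), \tag{4.11}$$
with a deterministic uniform bound on the remainder. Here $\mathcal E_j$ equals $N_J^{-1}\sum\epsilon_i$ on $J$, where the sum runs over the selected indices. The variable $\epsilon_i$ is the response minus its conditional mean given the past up to time $i$. We put $\mathcal E_j=0$ off the cells of Step $j$.

The $\epsilon_i$ are martingale differences bounded by 2, and the selection is predictable. For a function $w$, put $w_J=\int_Jw$ and $\|w\|_*=\|\langle\delta y\rangle^{\gamma_0}w\|_2$. By the Cauchy–Schwarz inequality,
$$\sum_J|w_J|^2/N_J\le C\|1_{I_7}w\|_*^2/(n\delta). \tag{4.12}$$

For fixed $f\in C_c^2$, the integral formula for $A$ gives
$$|\Lambda f_s(y)|\le C(1+s^{-\alpha})s^{-1}\langle y/s\rangle^{-1-\alpha},\qquad |\Lambda f_s(y)|\le C|y|^{-1-\alpha}\ \text{ for }|y|\ge Cs. \tag{4.13}$$
Near the support of $f_s$, this follows by splitting the integral at $|v|=\min(s,1)$. Away from the support, only the term $(\phi f_s)(y+v)$ remains.

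*(b) The preliminary estimator.* By (4.12), (4.13) and Azuma's inequality,
$$P(|\lambda*\mathcal E_1(y)|>\rho)\le4e^{-c\log^2n}$$
for each $y$. Both $D$ and $\|\lambda'\|_1$ are bounded by powers of $n$. A grid argument therefore gives $\sup_{I_6}|\lambda*\mathcal E_1|\le2\rho$ with probability tending to one.

The remainder in (4.11) contributes $O(e(g))$ after convolution with $\lambda$. On $I_6$, by (4.13), (3.1) and Lemma 3.3,
$$\lambda*(1_{I_7}G_\theta^{\chi_1})=\kappa_\ell*F_\theta^{\chi_1}+O(D^{-\alpha})=F_\theta+O(g+D^{-\gamma}).$$
Hence $|\lambda*\hat G_1-F_\theta|\le C\rho$ on $I_6$. By the choice of $\tilde\theta$, also $|F_{\tilde\theta}-F_\theta|\le C\rho$ there. Elsewhere this difference is bounded. Applying $\dot F_{\tilde\theta,\theta}^{-1}$ and (3.1) gives $|\tilde\theta-\theta|\le C\rho$ on $I_5$.

*(c) The correction.* Call a function *negligible* if
$$|f(y)|\le C\rho\big\{\rho+(\operatorname{dist}(y,I_{1/2})/D)^\gamma\big\}\quad\text{for all }y .$$
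Any function that is $O(\rho)$ on $\mathbb R$ and $O(\rho^2)$ on $I_1$ is negligible. Since $D^{-\gamma}\le\rho$ and $\ell/D\le C\rho$, the class is preserved by bounded elements of $\mathcal A$ and by convolution with $\kappa_\ell$.

Put $u=(\theta-\tilde\theta)1_{I_5}$, $\bar G=G_\theta^{\chi_2}-G_{\tilde\theta}^{\chi_2}$ and $f_z=B_{\theta-\tilde\theta}R_{\tilde\theta}(\phi\chi_2)$. Then $f_z=O(\rho)$ everywhere: on $I_5$ by (b), and off $I_5$ by (3.1). By (4.2),
$$\Lambda\bar G=\phi^{-1}\oint e^z(1-A)\big\{R_{\tilde\theta}f_z+R_\theta B_{\theta-\tilde\theta}R_{\tilde\theta}f_z\big\}\,dz .$$
In particular, $\Lambda\bar G$ and $\bar G$ are $O(\rho)$. The functions $B_{\theta-\tilde\theta}R_{\tilde\theta}f_z$ and $f_z-B_uR_{\tilde\theta}\phi$ are $O(\rho)$ on $\mathbb R$ and $O(\rho^2)$ on $I_1$. Hence $\Lambda\bar G-\dot F_{\tilde\theta}u$ is negligible.

By (4.13), $\zeta\cdot\lambda*(1_{I_3^c}\bar G)=O(\rho D^{-\alpha})$. The function $(1-\zeta)\kappa_\ell*\Lambda\bar G$ is also negligible. Therefore
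$$\zeta\cdot\lambda*(1_{I_3}\bar G)=\kappa_\ell*\dot F_{\tilde\theta}u+\text{a negligible function}.$$
The bound $\|S^v-S\|\le C\delta|v|$ gives $S(\kappa_\ell*\dot F_{\tilde\theta}u)=\kappa_\ell*u+O(g\rho)$. Substituting in (2.3) proves (3.2). ∎

**Proof of Theorem 3.1.** We allow any $h$ as in (A.4), for use in the next proof. Put $U=S\zeta$ and $s_H=H^{-1/2}(1+H^{-\alpha})$. Write $[\cdot]_1$ for the first component. Define $w$ by
$$\int K_H^*\,[U(\lambda*f)]_1=\operatorname{Im}\int wf\quad\text{for all }f .$$
The function $w$ is known when Step 2 begins.

By Lemma 3.3 and the definition of $\zeta$, $\|U^v-U\|\le C\min(1,\delta|v|)$. Write $\lambda=\lambda_1+i\lambda_2$ with $\lambda_1,\lambda_2$ real. Consider the commutator of $U$ with convolution by $\lambda_j$. On $L^\infty$, and on $L^2$ with weight $\langle\delta y\rangle^{\pm\gamma_0}$, its norm is at most
$$C\int\min(1,\delta|v|)\langle\delta v\rangle^{\gamma_0}|\lambda(v)|\,dv\le Cg(1+\ell^{-\alpha})=o(1+H^{-\alpha}),$$
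by (4.13) and (4.7). With $\varphi_j=\lambda_j(-\cdot)*K_H^*$, it follows that
$$\operatorname{Im}\int wf=\int\varphi_1[Uf]_1+\int\varphi_2[U(if)]_1+\operatorname{Im}\int w^\circ f, \tag{4.14}$$
where $\|w^\circ\|_1=o(1+H^{-\alpha})$ and $\|w^\circ\|_*=o(s_H)$.

Move $\Lambda$ from $\kappa_\ell$ to the other factor in the convolution. Since $\ell\le H$, (4.13) gives
$$|\varphi_j(y)|\le C(1+H^{-\alpha})H^{-1}\langle y/H\rangle^{-1-\alpha}. \tag{4.15}$$
Thus $\|w\|_1\le C(1+H^{-\alpha})$ and $\|w\|_*\le Cs_H$, for every value of $\tilde\theta$.

We have $\int K^*=1$, $\int uK^*(u)\,du=0$, $\kappa$ even and $g=o(h)$. Taylor's formula gives
$$\delta^{1-\alpha}\int K_H^*(\kappa_\ell*b)=\mu(0)+h^2\Gamma_\mu+o(h^2).$$
The left side is also $\mu(0)+O(h^2)$, uniformly under (A.1). By (3.2) and (4.11), with probability tending to one,
$$\delta^{\alpha-1}\big(\hat\mu(0)-\mu(0)-h^2\Gamma_\mu-o(h^2)\big)=\operatorname{Im}\int w\,\mathcal E_2+o(e(h)). \tag{4.16}$$
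The integral is a martingale sum. By (4.12), its variance is at most $Cs_H^2/(n\delta)\le Ce(h)^2$.

For $h=h_*$ we have $\delta^{1-\alpha}e(h)=h_*^2$, which proves the bound. The model entered the estimates only through the constants in the assumptions and the probability in (A.3). This gives the uniformity. ∎

**Proof of Theorem 3.2.** *(a) The order of $V$.* Let $\theta_0=(0,a_0)$ and $S_0=\dot F_{\theta_0}^{-1}$. By (4.5), $\dot F_{\theta_0}Q^{-1}$ is the Fourier multiplier $(1+\psi(\omega+\xi))M(\xi)$. By Lemma 3.3, it and its inverse are bounded. Hence $|M(\xi)|\asymp\langle\xi\rangle^{-\alpha}$, and Plancherel's identity gives $\|w_H\|_2\asymp s_H$.

The variable $e^{i\omega\sigma(0)Z_1}$ has a density on the unit circle, so its covariance matrix is nonsingular. Therefore $V(H)\asymp Hs_H^2\asymp(1+1/H)^{2\alpha}$.

*(b) Approximation of the weights.* By (4.6),
$$\operatorname{Im}\int w_Hf=\int K_H^*[S_0\Lambda f]_1$$
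for Schwartz $f$. Let $W(y)=\langle y/\max(1,H)\rangle^\gamma$. By (4.13) and (4.15), $\|Ww_H\|_2$ and $\|W\varphi_j\|_2$ are $O(s_H)$.

Put $y_n=(\max(1,H)/\delta)^{1/2}$, so that $\delta y_n\to0$ and $y_n/\max(1,H)\to\infty$. Then
$$\|1_{\{|y|>y_n\}}w_H\|_*=o(s_H),\qquad \|w_H^v-w_H\|_2=o(s_H)\ \text{ when }v=o(H). \tag{4.17}$$
The first relation uses $\gamma>\gamma_0$. The second follows from Plancherel's identity and dominated convergence, since $K^*\in C_c^2$. The same tail bound holds for $\kappa_\ell*w_H$, so $\|\kappa_\ell*w_H-w_H\|_*=o(s_H)$.

If $U$ is replaced by $S_0$, the first two terms on the right of (4.14) become $\operatorname{Im}\int(\kappa_\ell*w_H)f$. To justify this replacement, write
$$U-S_0=S(\zeta-1)+S(\dot F_{\theta_0}-\dot F_{\tilde\theta})S_0 .$$
Put $\iota_n=\rho+\delta^{\alpha-1}$. On the event of Lemma 3.5, the functions $\zeta-1$ and $\tilde\theta-\theta_0$ are bounded by
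$$C\min(1,\iota_n+\delta|y|).$$
By (4.2), so are $\partial(R_{\tilde\theta}-R_{\theta_0})\phi$ and $A(R_{\tilde\theta}-R_{\theta_0})\phi$.

By (4.5), $U-S_0$ is therefore a sum of terms $U_1fU_2$ and of their integrals against $e^zdz$. Here $U_1,U_2$ are bounded in $\mathcal A$, and $f$ is multiplication by a function obeying this bound. Moreover,
$$\langle\delta y\rangle^{\gamma_0}\min(1,\iota_n+\delta|y|)\le C(\iota_n+h+\delta)^{\gamma-\gamma_0}W(y).$$
So the transpose of $U-S_0$ has norm $o(1)$ from $\|W\cdot\|_2$ to $\|\cdot\|_*$. We conclude that $\|w-w_H\|_*=o(s_H)$ on this event.

*(c) The limit.* The predictable variance of the martingale in (4.16) is
$$\mathcal V(w)=\sum_JN_J^{-2}\sum_{i\text{ selected for }J}E\big[(\operatorname{Im}w_J\epsilon_i)^2\,\big|\,\text{past up to }i\big].$$
This is a nonnegative quadratic form in $w$. By (4.12) it is at most $C\|w\|_*^2/(n\delta)$. By (b), we may replace $w$ by $w_H$ and retain only the cells meeting $[-y_n,y_n]$, at a cost $o(s_H^2/(n\delta))$.

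On these cells $N_J\sim c_0nd$. By (4.4), the coefficients along a step started there tend to $(0,a_0)$ in probability, uniformly in the starting point. So the conditional covariance of the response converges uniformly to that of $e^{i\omega\sigma(0)Z_1}$. By (4.17) and $d=o(h)$, the cell averages of $w_H$ approximate $w_H$ to within $o(s_H)$ in $L^2$. Together with Lemma 3.4, this gives
$$\mathcal V(w)=\frac{V(H)}{c_0nh}\,(1+o_P(1)).$$

By (4.12), each martingale increment is at most
$$2\max_J|w_J|/N_J\le Ce(h)\big(\min_JN_J\big)^{-1/2}=o(e(h)),$$
where $\min_JN_J\to\infty$ by (4.7). A martingale array whose predictable variance tends to 1 in probability, and whose increments tend uniformly to zero, is asymptotically standard normal [8, Corollary 3.1]. Since $V(H)/(nh)\asymp e(h)^2$ and $\delta^{\alpha-1}h^2=O(e(h))$, the theorem follows from (4.16). ∎

**Proof of Theorem 3.3.**

**Proof of (i).** It suffices to verify (A.3) uniformly on $\Theta$. Let $\mathcal L=\mu\partial+\sigma^\alpha A$ and $f_0(y)=\sqrt{1+y^2}$. By dominated convergence, $Af_0(y)\to0$ as $|y|\to\infty$. Hence $\mathcal Lf_0\le-c$ outside a fixed compact set, and $\mathcal Lf_0\le C$ on it.

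Take a smooth nonzero $f_1\ge0$ supported in $(-r,r)$. Outside $[-r,r]$,
$$\mathcal Lf_1(y)=\sigma^\alpha(y)\int f_1(y+v)\,\nu(dv).$$
Because $|\beta|<1$, this is positive and bounded below on bounded sets. So, for large $C_1$, the function $f=f_0-C_1f_1$ satisfies $\mathcal Lf\le-c+C1_{[-r,r]}$. As $f$ is bounded below, Itô's formula gives
$$C\int_0^T1_{\{|X_t|\le r\}}dt\ge cT-f(X_0)-C-\mathcal M_T .$$
Here $\mathcal M$ is a compensated Poisson integral whose integrand is at most $C|v|$ at jump size $v$. Splitting at $|v|=T^{1/\alpha}$ shows that $E|\mathcal M_T|\le CT^{1/\alpha}=o(T)$. This proves (A.3) uniformly.

**Proof of (ii).** *(a) Two hypotheses.* Take $h=h_*$, so that $H=H_*$. The first hypothesis is $\mu_0=-\tanh$ with a constant scale in $(\sigma_0,\sigma_1)$. Write $\theta_0=(b_0,a_0)$ for its rescaled coefficients.

Choose a real Schwartz function $\varphi$ with $\varphi(0)=1$ and Fourier support in $\{1\le|\xi'|\le2\}$. For a small $c_1>0$, put
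$$u_1(y)=c_1\eta\,\varphi(y/H)=\int\hat u_1(\xi')e^{i\xi'y}d\xi' .$$
If $H\ge1$, put $u_2=0$. If $H<1$, define the real function $u_2$ by
$$\hat u_2(\xi')=-i\xi'\,\hat u_1(\xi')/\psi(-\xi'). \tag{4.18}$$
This choice makes the transpose of $B_u$ annihilate constants. The second hypothesis is $\theta_1=\theta_0+u$.

In the original units, $\mu$ changes by $c_1h^2\varphi(\cdot/h)$. When $H<1$, $\sigma^\alpha$ also changes, by $c_1h^{\alpha+1}$ times a fixed Schwartz function of $\cdot/h$. So both models lie in $\Theta_b$ for small $c_1$, and their drifts at 0 differ by $c_1h_*^2$. Also,
$$\|u\|_2\le Cc_1\eta H^{1/2},\qquad \|u\|_\infty\le Cc_1\eta .$$

For an integral operator with kernel $k(y,v)$, put
$$\|U\|_{\rm HS}^2=\iint|k(y,v)|^2\langle v\rangle^{1+\alpha}\,dy\,dv .$$
Since $\gamma>\gamma_0$, Minkowski's inequality gives $\|U_1UU_2\|_{\rm HS}\le\|U_1\|\|U\|_{\rm HS}\|U_2\|$. We shall prove
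$$\|P_1^{\theta_1}-P_1^{\theta_0}\|_{\rm HS}\le C\|u\|_2\,\underline H^\alpha . \tag{4.19}$$

Write $R=R_{\theta_0}$ and $B=B_u$. By (4.3), $R$ composed with multiplication by $u_j$ has HS norm at most $C\|u_j\|_2$. Thus $\|RBR_{\theta_1}\|_{\rm HS}\le C\|u\|_2$, which proves (4.19) for $H\ge1$.

Let now $H<1$. By (4.2),
$$R_{\theta_1}-R=RBR+RBR_{\theta_1}BR .$$
The last term has HS norm at most $C\|u\|_2\|u\|_\infty\le C\|u\|_2H^\alpha$, since $\eta\le H^2$. It remains to bound $\oint e^zRBR\,dz$.

*(b) Reduction to constant coefficients.* Since $dR/dz=-R^2$, ten integrations by parts express this integral as a fixed linear combination of the integrals
$$\oint e^zR^jBR^k\,dz,\qquad j,k\ge1,\quad j+k=12 .$$

Let $\mathcal A^\infty$ be the algebra of those $U$ for which $v\mapsto U^v$ is smooth in $\mathcal A$. The derivative at $v=0$ is the commutator $[\partial,U]$. All derivatives of $b_0$ are bounded. By (4.2), $(1-\partial)R\in\mathcal A^\infty$, with bounds uniform in $z$ and $n$.

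Put $R_\partial=(1-\partial)^{-1}\in\mathcal A^\infty$. The identities
$$UR_\partial=R_\partial(U-[\partial,U]R_\partial),\qquad R_\partial U=(U+R_\partial[\partial,U])R_\partial$$
show that $R_\partial\mathcal A^\infty=\mathcal A^\infty R_\partial$. Hence $R\partial\in\mathcal A$ and $R^6\in R_\partial^6\mathcal A\cap\mathcal AR_\partial^6$. Furthermore,
$$a_0RA=zR-1-(R\partial)b_0+Rb_0'\in\mathcal A,$$
so $R\in\mathcal AR_A\cap R_A\mathcal A$. All these factors in $\mathcal A$ are uniformly bounded. Since $\max(j,k)\ge6$, it suffices to prove
$$\|R_ABR_\partial^6\|_{\rm HS}+\|R_\partial^6BR_A\|_{\rm HS}\le C\|u_1\|_2H^\alpha . \tag{4.20}$$

*(c) Proof of (4.20).* By (4.18),
$$Be^{i\xi y}=\int\hat u_1(\xi')\,s(\xi',\xi)\,e^{i(\xi+\xi')y}d\xi',\qquad s(\xi',\xi)=i\xi+i\xi'\,\frac{\psi(\xi)}{\psi(-\xi')} .$$
The symbol $s$ vanishes both at $\xi=0$ and at $\xi=-\xi'$. The two operators in (4.20) have the same form as $B$, with $s$ replaced by
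$$\tilde s=\frac{s}{(1-it)^6\,(1+\psi(t'))}.$$
Here $(t,t')=(\xi,\xi+\xi')$ for the first operator and $(t,t')=(\xi+\xi',\xi)$ for the second.

On the support of $\hat u_1$ we have $|\xi'|\ge1/H>1$. In both cases,
$$|\partial_\xi s|\le C(1+|\xi/\xi'|^{\alpha-1})\le C\langle t\rangle,\qquad |\partial_\xi^2s|\le C|\xi|^{\alpha-2}.$$
Since $s=0$ at $t=0$, we also have $|s|\le C\langle t\rangle^2$. Finally, $\langle t'\rangle^{-\alpha}\le H^\alpha\langle t\rangle^\alpha$. Therefore
$$|\tilde s|+|\partial_\xi^2\tilde s|\le CH^\alpha\langle t\rangle^{-2}\big(1+|t|^{\alpha-2}+|t'|^{\alpha-2}\big).$$
The integral of this bound in $\xi$ is $O(H^\alpha)$, uniformly in $\xi'$. So the Fourier transform of $\tilde s$ in $\xi$ is $O(H^\alpha\langle v\rangle^{-2})$. Plancherel's identity in $y$ now bounds each squared norm in (4.20) by
$$C\|u_1\|_2^2H^{2\alpha}\int\langle v\rangle^{\alpha-3}dv .$$
The integral is finite because $\alpha<2$. This proves (4.20), and with it (4.19).

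*(d) Conclusion.* Under the second hypothesis, the density of $X_t$ is bounded uniformly in $t$ and $n$. For $t\ge t_0$ this follows from (4.9). For $t<t_0$, Lemma 3.2(i) and scaling give $\int p_t^X(y,y')\,dy\le C$, and the initial density is bounded. So each $Y_i$ has density at most $C\delta$.

Bound the Kullback–Leibler divergence of each transition by its $\chi^2$ divergence. By Lemma 3.2(iii) and (4.19), the divergence between the two laws of the sample is at most
$$Cn\delta\iint\frac{(p_1^{\theta_1}-p_1^{\theta_0})^2}{p_1^{\theta_0}}\,dy\,dy'\le Cn\delta\,\|P_1^{\theta_1}-P_1^{\theta_0}\|_{\rm HS}^2\le Cc_1^2\,nh_*\,\eta^2\underline H^{2\alpha}=Cc_1^2 .$$
For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$. By Le Cam's two-point argument [18, Chapter 2], every estimator then has error at least $c_1h_*^2/2$, with probability at least $1/4$, under one of the two hypotheses. ∎
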